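# Bandit Portfolio Selection with Hidden Heterogeneous Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial portfolio selection when the investor sees nothing but the return of her own portfolio. For $d$ assets whose returns lie in a fixed range such as $[1,2]$, we show that the minimax regret over $T$ rounds is $\widetilde\Theta(d^{5/4}\sqrt T)$ once $T$ exceeds a polynomial in $d$. The best earlier guarantee was $\widetilde O(d^{3/2}\sqrt T)$, inherited from general bandit convex optimization. The same arguments determine the minimax regret for adversarial convex quadratic losses at every horizon, up to logarithmic factors. For long horizons, this closes the gap between $d\sqrt T$ and $d^{3/2}\sqrt T$. Our algorithm resembles that of Luo et al. (2022), who adapt to heterogeneous curvature by running Follow-the-Regularized-Leader on a lifted domain with a logarithmically homogeneous barrier. Their curvature is a revealed number, while ours is a hidden matrix. We estimate it through occasional wide steps and use only a $d^{-1/2}$ fraction of it.

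## 1 Introduction

Online portfolio selection is a game of $T$ rounds between an investor and a market of $d$ assets. The market fixes return vectors $r_1,\dots,r_T\in[1,R]^d$ in advance. In round $t$ the investor divides her wealth according to a point $x_t$ of the probability simplex, and her wealth is multiplied by $\langle r_t,x_t\rangle$. Her loss is $-\ln\langle r_t,x_t\rangle$, and her regret compares her total loss with that of the best constant rebalanced portfolio. We study the bandit version, in which $\langle r_t,x_t\rangle$ is her only feedback. The bounded range is the classical assumption of Helmbold et al. (1998) and Agarwal et al. (2006), and its left endpoint is only a normalization.

When $r_t$ is revealed, regret $O(d\ln T)$ is achievable (Cover, 1991). With bandit feedback, the guarantees we know of come from general bandit convex optimization (BCO). The strongest is the recent $\widetilde O(d^{3/2}\sqrt T)$ bound of Bakhtiari et al. (2026). General BCO has a lower bound of order $d^{4/3}\sqrt T$ (Rajaraman and Han, 2026), so that route cannot lead to an exponent below $4/3$.

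Portfolio losses, however, have curvature, which is known to help in bandit problems. The difficulty is that this curvature is very heterogeneous. Each Hessian has rank one, can point in a new direction every round, and may vanish along the simplex. It is also never shown to the investor. She must explore widely in directions where the losses are flat and narrowly where they are curved, without being told which are which.

**Table 1.** Regret for long horizons, with $R\ge2$ constant and logarithmic factors omitted.

| Losses | Previous upper bound | Previous lower bound | This paper (upper and lower) |
|---|---|---|---|
| Portfolio | $d^{3/2}\sqrt T$ (Bakhtiari et al., 2026) | none specific to bandit feedback known to us | $d^{5/4}\sqrt T$ (Corollary 5, Theorem 7) |
| Convex quadratic | $d^{3/2}\sqrt T$ (via Bubeck et al., 2012) | $d\sqrt T$ (Shamir, 2013) | $d^{5/4}\sqrt T$ (Corollary 6, Theorem 8) |

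Complementing the treatment of heterogeneous curvature by Luo et al. (2022), we determine the cost of this uncertainty.

- In Section 3 we give an algorithm with regret $\widetilde O(d^{5/4}\sqrt T)$ for bandit portfolio selection. It has the same guarantee for convex quadratic losses on any convex body.
- In Section 4 we prove matching lower bounds. For portfolios they hold when $T\ge Cd^8$, for a universal constant $C$. For quadratics on the Euclidean ball, the minimax regret is $\widetilde\Theta(\min\{T,(dT)^{2/3},d^{5/4}\sqrt T\})$.

The portfolio upper bound has two limitations. It grows polynomially with $R$, and we do not have a polynomial-time implementation on the simplex.

**Techniques.** Our method shares three features with the algorithm of Luo et al. (2022):

- each round contributes a gradient estimate and its own curvature term to Follow-the-Regularized-Leader (FTRL);
- exploration shrinks as curvature accumulates;
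- the regularizer is a logarithmically homogeneous barrier on a lifted domain.

Estimated Hessians are indefinite, so we lift to second moments, where all quadratic functions become linear. The new step is to give the curvature a small weight $\lambda$ and to explore at two scales. Most rounds take a step of relative length about $\sqrt\lambda$, which estimates the gradient with variance $d/\lambda$. A fraction of about $\lambda$ of the rounds take a step of constant relative length, which estimates the weighted Hessian with variance $\lambda d^2$. The weighted curvature pays for both kinds of step. The variances balance at $\lambda\approx d^{-1/2}$, and a barrier of parameter $d$ then gives regret $\sqrt{d\cdot d^{3/2}\cdot T}$.

**Related work.** Ito et al. (2018) study portfolios with a cardinality constraint, where the individual returns of the purchased assets are observed. Du et al. (2021) consider aggregate feedback for a stochastic mean-variance objective. For convex quadratics, Suggala et al. (2021) give an efficient $\mathrm{poly}(d)\sqrt T$ algorithm. Treating a quadratic as a linear function of $O(d^2)$ features and applying Bubeck et al. (2012) to a net gives $\widetilde O(d^{3/2}\sqrt T)$.

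Several of our tools come from elsewhere. Shrinking exploration originates with Hazan and Levy (2014). Log-determinant FTRL over moment matrices was used for linear bandits by Zimmert and Lattimore (2022). One-point Hessian estimates appear in bandit Newton methods (Suggala et al., 2021; Fokkema et al., 2024). Legendre kernels for estimating derivatives are due to Polyak and Tsybakov (1990); see also Bach and Perchet (2016).

Our lower bounds adapt an idea of Rajaraman and Han (2026), who hide the informative actions near the graph of a random linear map and reason through Fisher information. We realize such a graph with quadratic and with logarithmic losses, and give a self-contained analysis by integration by parts, in the manner of the van Trees inequality.

## 2 Preliminaries and Problem Setup

Let $\mathcal X\subset\mathbb R^n$ be compact and convex with nonempty interior. One definition covers both families of losses.

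**Definition 1.** Let $R\ge1$, and let $f$ be convex and infinitely differentiable near $\mathcal X$. Write $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. We call $f$ *$R$-regular* if the following hold for all $y,u\in\mathcal X$ and all $x=y+s(u-y)$ with $0\le s\le\frac1{2R}$, where $H=\nabla^2f(y)$:

- (a) $D_f(u,y)\ge\frac1{2R}\|u-y\|_H^2$.
- (b) $D_f(x,y)\le\|x-y\|_H^2$.
- (c) For each $k\ge2$, the degree-$k$ Taylor polynomial of $f$ at $y$, evaluated at $x$, is within $2^{-k}$ of $f(x)$.

**Problem setup.** An oblivious adversary chooses $R$-regular losses $f_1,\dots,f_T:\mathcal X\to[-F,F]$. The learner knows $\mathcal X$, $R$, $F\ge1$ and $T\ge3$. In round $t$ she plays $x_t\in\mathcal X$ and sees only $f_t(x_t)$. The Hessians may be singular, and those of different rounds need not be related.

**Examples.** Every convex quadratic is $1$-regular, with no Taylor error.

For portfolios, identify the simplex with a convex body of dimension $n=d-1$. Let $f(x)=-\ln\langle r,x\rangle$ with $r\in[1,R]^d$, and put $w=\langle r,u\rangle/\langle r,y\rangle-1\in[\frac1R-1,R-1]$. Then $\|u-y\|_H^2=w^2$, and
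$$D_f(u,y)=w-\ln(1+w)=\int_0^w\frac{v}{1+v}\,dv\ge\frac{w^2}{2R}.$$
Also $f(x)=f(y)-\ln(1+sw)$ with $|sw|\le\frac12$. The inequality $v-\ln(1+v)\le v^2$ for $v\ge-\frac12$ gives (b), and the power series of the logarithm gives (c). So portfolio losses are $R$-regular, with $F=\max\{1,\ln R\}$.

**Objective.** The regret is
$$\mathrm{Reg}=\mathbb E\Big[\sum_{t=1}^Tf_t(x_t)\Big]-\min_{u\in\mathcal X}\sum_{t=1}^Tf_t(u).$$

**Notations.** We write $\|x\|_H^2=x^\top Hx$ and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Unmarked norms are Euclidean for vectors and Frobenius for matrices. $\mathbb E_t$ conditions on the first $t-1$ rounds. The letters $c,C$ denote positive universal constants.

## 3 Bandit Optimization with Hidden Heterogeneous Curvature

We first describe a related method and the lifting that our algorithm uses.

**Review of BCO with revealed curvature.** Luo et al. (2022) lift each point $u$ to $\boldsymbol u=(u,1)$ and run FTRL with a logarithmically homogeneous barrier. Their surrogate loss in round $t$ is a linear gradient estimate plus $\frac12(\sigma_t+\lambda_t)\|u-y_t\|^2$. Here $y_t$ is the current center, $\sigma_t$ is the revealed strong convexity, and $\lambda_t$ is chosen to balance two terms of the regret bound. The accumulated curvature then narrows the ellipsoid used for exploration.

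For portfolios with $d\ge3$ we have $\sigma_t=0$, and their bound scales as $T^{2/3}$. Replacing $\sigma_t I$ by a one-point estimate of the Hessian does not work directly, since the FTRL objective can become nonconvex.

**Review of the moment lifting.** Following Zimmert and Lattimore (2022), put
$$\mathcal M=\operatorname{conv}\{\boldsymbol u\boldsymbol u^\top:u\in\mathcal X\},\qquad\Psi(\boldsymbol M)=-\ln\det\boldsymbol M,\qquad\nu=n+1 .$$
Every $\boldsymbol M\in\mathcal M$ equals $\mathbb E_{u\sim\pi}[\boldsymbol u\boldsymbol u^\top]$ for a finitely supported distribution $\pi$ on $\mathcal X$. Every quadratic function, convex or not, can be written $\ell(u)=\boldsymbol u^\top\boldsymbol L\boldsymbol u$ with $\boldsymbol L$ symmetric, and then $\mathbb E_\pi\ell=\langle\boldsymbol L,\boldsymbol M\rangle$. The barrier is logarithmically homogeneous:
$$\Psi(\gamma\boldsymbol M)=\Psi(\boldsymbol M)-\nu\ln\gamma,\qquad\langle-\nabla\Psi(\boldsymbol M),\boldsymbol M\rangle=\nu.\tag{1}$$

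### 3.1 Proposed Algorithm and Main Theorem

The iterate $\boldsymbol M_t$ determines a center $y_t$ and a covariance $\Sigma_t$. With $H_t=\nabla^2f_t(y_t)$, the surrogate we wish to give to FTRL is
$$\ell_t(u)=\langle\nabla f_t(y_t),u-y_t\rangle+\lambda\|u-y_t\|_{H_t}^2.\tag{2}$$
Its second term penalizes variance in the curved directions, while the barrier rewards variance in all directions. This shapes the exploration.

**Estimating derivatives from feasible points.** Let $P_j$ be the shifted Legendre polynomials on $[0,1]$. They are orthogonal and satisfy $\int_0^1P_j^2=\frac1{2j+1}$, $|P_j|\le1$ and $|P_j'(0)|=j(j+1)$. Define $\kappa=\sum_{j=1}^k(2j+1)P_j'(0)P_j$. Then $\int_0^1\kappa P=P'(0)$ for every polynomial $P$ of degree at most $k$. Hence
$$\int_0^1\kappa(s)s^j\,ds=\mathbf 1\{j=1\}\quad(0\le j\le k),\qquad\sup_{[0,1]}|\kappa|\le B:=(k+1)^4.\tag{3}$$
One copy of $\kappa$ extracts a directional derivative. Two copies extract a mixed second derivative.

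---

**Algorithm 1: Lifted FTRL with two exploration scales**

**Input:** $p\in(0,\frac12]$ and $\lambda\in[0,3p\beta^2]$, where $\beta=\frac1{4R}$.

**Define:** $k=\lceil2\log_2T\rceil$ and
$$V=\frac{\nu}{p\beta^2}+\frac{\lambda^2\nu^2}{p\beta^4},\qquad\gamma=\min\Big\{1,\sqrt{\nu V/T}\Big\},\qquad\eta=\frac{\gamma}{8FB^2V}.$$

**Initialize:** $\boldsymbol M_1=\arg\min_{\mathcal M}\Psi$ and $\mathcal M_\gamma=(1-\gamma)\mathcal M+\gamma\boldsymbol M_1$.

**For** $t=1,\dots,T$:

1. Choose a distribution $\pi_t$ on $\mathcal X$ with moment matrix $\boldsymbol M_t$. Let $y_t$ be its mean and $\Sigma_t\succ0$ its covariance.
2. Draw $y_t+z$ and $y_t+z'$ from $\pi_t$, and $s,s'$ uniformly from $[0,1]$, all independently.
3. With probability $1-p$, take a *narrow step*: play $x_t=y_t+\beta\sqrt p\,sz$ and set
$$\hat\ell_t(u)=\frac{f_t(x_t)\kappa(s)}{(1-p)\beta\sqrt p}\;z^\top\Sigma_t^{-1}(u-y_t).$$
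4. Otherwise take a *wide step*: play $x_t=y_t+\beta sz+\beta s'z'$ and set
$$\hat\ell_t(u)=\frac{\lambda f_t(x_t)\kappa(s)\kappa(s')}{p\beta^2}\,\big(z^\top\Sigma_t^{-1}(u-y_t)\big)\big(z'^\top\Sigma_t^{-1}(u-y_t)\big).$$
5. Let $\hat{\boldsymbol L}_t$ be the symmetric matrix of $\hat\ell_t$, and update
$$\boldsymbol M_{t+1}=\arg\min_{\boldsymbol M\in\mathcal M_\gamma}\Big\{\sum_{i=1}^t\langle\hat{\boldsymbol L}_i,\boldsymbol M\rangle+\frac1\eta\Psi(\boldsymbol M)\Big\}.$$

---

Both steps move from $y_t$ at most a fraction $\frac1{2R}$ of the way toward a point of $\mathcal X$. They are therefore feasible, and properties (b) and (c) apply to them.

**Guarantees and tuning of the curvature weight.** We measure the estimates in the dual local norm of the barrier, $\|\boldsymbol L\|_t=\|\boldsymbol M_t^{1/2}\boldsymbol L\boldsymbol M_t^{1/2}\|$. The next two lemmas hold for every admissible $p$ and $\lambda$. Their proofs are in Appendix A.

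**Lemma 2.** If $\nu V\le T$, then for every $t$ and every $u\in\mathcal X$,
$$|\mathbb E_t\hat\ell_t(u)-\ell_t(u)|\le\frac{3B^2}{T},\qquad\mathbb E_t\|\hat{\boldsymbol L}_t\|_t^2\le F^2B^4V,\qquad\eta\|\hat{\boldsymbol L}_t\|_t\le\frac12 .$$

**Lemma 3.** Algorithm 1 satisfies
$$\mathrm{Reg}\le CFB^2\sqrt{\nu VT}\,\ln T+4RF(3p\beta^2-\lambda)T.$$

The last term is the part of the exploration cost that curvature does not pay for. We remove it by taking $\lambda=3p\beta^2$, which gives $V=\frac\nu{p\beta^2}+9p\nu^2$. We then balance these two terms:
$$p=\min\Big\{\frac12,\frac1{\beta\sqrt\nu}\Big\},\qquad\lambda=3p\beta^2.\tag{4}$$
This yields $V\le40R\nu^{3/2}+32R^2\nu$. Since $B=O(\ln^4T)$, Lemma 3 gives our main upper bound.

**Theorem 4.** For $R$-regular losses with values in $[-F,F]$, Algorithm 1 with tuning (4) satisfies
$$\mathrm{Reg}=O\Big(F\big(\sqrt R\,\nu^{5/4}+R\nu\big)\sqrt T\,\ln^9T\Big).$$

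### 3.2 Implications of Theorem 4

On the simplex we have $\nu=d$.

**Corollary 5 (Bandit portfolio selection).** For returns in $[1,R]^d$, Algorithm 1 has regret
$$O\Big((1+\ln R)\big(\sqrt R\,d^{5/4}+Rd\big)\sqrt T\,\ln^9T\Big).$$
For constant $R$ this is $\widetilde O(d^{5/4}\sqrt T)$.

For quadratics we can take $k=2$, because there is no Taylor error. Then $B$ is a constant, and tuning (4) gives $O(\nu^{5/4}\sqrt T\ln T)$. If $T\ge8\nu^2$, we may instead take $\lambda=0$ and $p=(\nu^2/T)^{1/3}$, for which Lemma 3 gives $O((\nu T)^{2/3}\ln T)$. Regret is also never more than $2T$.

**Corollary 6 (Convex quadratics).** On any convex body in $\mathbb R^d$, for convex quadratic losses with values in $[-1,1]$, Algorithm 1 can be tuned to have regret
$$O\big(\min\{T,\ (dT)^{2/3},\ d^{5/4}\sqrt T\}\,\ln T\big).$$

On the ball, the middle rate was already attained by Luo et al. (2022). The last rate is the improvement.

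**Computation.** On the unit ball, the update is a log-determinant program over $\mathcal M=\{\boldsymbol M\succeq0:\boldsymbol M_{\nu\nu}=1,\ \operatorname{tr}\boldsymbol M\le2\}$, and $\pi_t$ is explicit. Indeed, for any chord through $y$, the distribution on its endpoints with mean $y$ has variance $1-\|y\|^2$. So we choose the chord along an eigenvector of $\Sigma$ with probability equal to its eigenvalue divided by $1-\|y\|^2$, and put the remaining mass at $y$. On the simplex, $\mathcal M$ is a slice of the completely positive cone, and our result is information-theoretic.

## 4 Matching Lower Bounds

We now show that the exponent $5/4$ cannot be improved in either problem.

**Theorem 7.** Let $d\ge4$ and $T\ge Cd^8$. For every bandit portfolio algorithm there are returns in $[1,2]^d$ on which
$$\mathrm{Reg}\ge c\,d^{5/4}\sqrt T/\ln^3T.$$

**Theorem 8.** Let $d\ge2$ and $T\ge C$. For every algorithm there are convex quadratic losses from the unit ball of $\mathbb R^d$ to $[-1,1]$ on which
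$$\mathrm{Reg}\ge c\,\min\{T,\ (dT)^{2/3},\ d^{5/4}\sqrt T\}/\ln^{5/2}T.$$

In the hard market, a position $a$ in one group of assets has a small unknown expected profit $\varepsilon\langle\theta,a\rangle$. It also creates volatility, which lowers logarithmic growth. The volatility is cancelled by holding the position $b=Wa$ in a second group, but the matrix $W$ is unknown too. To learn $\theta$, the investor must try positions $a$ in many directions. She must then either pay for the volatility or pay to learn much of $W$.

**A Gaussian experiment.** Let $\theta\in\mathbb R^m$ and $G\in\mathbb R^{m\times m}$ have independent standard normal entries, and put $W=G/\sqrt m$. An action $x_t$ from a compact set has linear features $a_t,b_t\in\mathbb R^m$, and we write $e_t=Wa_t-b_t$. Given $\theta$, $G$, the past and $x_t$, the feedback is
$$Y_t\sim\mathcal N\big(\varepsilon\langle\theta,a_t\rangle+\mu_t,\ \tau_t\big).$$
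Here $\mu_t=\mu(x_t,G)$ and $\tau_t=\tau(x_t,G)\ge\sigma^2>0$ for fixed polynomials $\mu,\tau$. For a given learner, define
$$N=\mathbb E\sum_t\langle\theta,a_t\rangle,\qquad A=\mathbb E\sum_t\|a_t\|^2,\qquad Q=\mathbb E\sum_t\|e_t\|^2,$$
$$J=\mathbb E\sum_t\Big(\frac{\|\nabla_G\mu_t\|^2}{\tau_t}+\frac{\|\nabla_G\tau_t\|^2}{2\tau_t^2}\Big).$$
The gradients are taken with $x_t$ held fixed, so $J$ is the trace of the Fisher information about $G$.

**Lemma 9.** For every learner there is $\omega\in[0,1]$ such that
$$N\le\sqrt{mTA\,\omega}\qquad\text{and}\qquad\omega^2\le\frac{\varepsilon^2Q\,(m^2+J)}{4\sigma^2m^3}.$$

In both constructions, small regret forces $Q$ and $J$ to be small. Lemma 9 then shows that the learner collects little of the available profit. Appendix B contains the proofs.

## 5 Conclusion

Up to logarithmic factors, the long-horizon minimax regret is $d^{5/4}\sqrt T$ both for bandit portfolio selection with bounded returns and for convex quadratic bandits. Two questions about portfolios remain. The first is whether the dependence on $R$ can be made logarithmic; with such a dependence, the best possible exponent of $d$ lies between $5/4$ and $3/2$. The second is whether the optimal rate can be reached in polynomial time on the simplex.

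## Appendix A. Omitted Details for Section 3

### A.1 Proof of Lemma 2

**Size of the domain in the local norm.** Optimality of $\boldsymbol M_1$ gives $\langle\nabla\Psi(\boldsymbol M_1),\boldsymbol u\boldsymbol u^\top-\boldsymbol M_1\rangle\ge0$ for all $u\in\mathcal X$. By (1), this says $\boldsymbol u^\top\boldsymbol M_1^{-1}\boldsymbol u\le\nu$, the familiar Kiefer–Wolfowitz bound. We have $\boldsymbol M_t\succeq\gamma\boldsymbol M_1$ and $V\ge\nu$, so block inversion gives
$$1+\|u-y_t\|_{\Sigma_t^{-1}}^2=\boldsymbol u^\top\boldsymbol M_t^{-1}\boldsymbol u\le\nu/\gamma\le\sqrt T.\tag{5}$$

**Bias.** Let $P$ be the degree-$k$ Taylor polynomial of $f_t$ at $y_t$. By (3), integrating against $\kappa(s)$ selects the coefficient of $s$. Integrating against $\kappa(s)\kappa(s')$ selects the coefficient of $ss'$. Therefore
$$\mathbb E_s\big[\kappa(s)P(y_t+\beta\sqrt p\,sz)\big]=\beta\sqrt p\,\langle\nabla f_t(y_t),z\rangle,$$
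$$\mathbb E_{s,s'}\big[\kappa(s)\kappa(s')P(y_t+\beta sz+\beta s'z')\big]=\beta^2z^\top H_tz'.$$
The vectors $z,z'$ are independent with second moment $\Sigma_t$. Hence, if $P(x_t)$ replaced $f_t(x_t)$ in the estimator, its conditional mean would be exactly $\ell_t(u)$.

By (c), this replacement changes the observed value by at most $2^{-k}\le T^{-2}$. By (5), each factor $z^\top\Sigma_t^{-1}(u-y_t)$ has absolute value at most $\sqrt T$. Also $1/(\beta\sqrt p)\le\sqrt V\le\sqrt T$ and $\lambda/\beta^2\le\frac32$. So the bias is at most $T^{-2}(BT+\frac32B^2T)\le3B^2/T$. For quadratic losses it is zero already with $k=2$.

**Norm.** The quantity $\|\boldsymbol L\|_t^2=\operatorname{tr}((\boldsymbol L\boldsymbol M_t)^2)$ is invariant under affine changes of the coordinate $u$. In the coordinate $\zeta=\Sigma_t^{-1/2}(u-y_t)$, the moment matrix is the identity. A function $\langle g,\zeta\rangle+\zeta^\top S\zeta$ with $S$ symmetric thus has squared norm $\frac12\|g\|^2+\|S\|^2$. It follows that
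$$\|\hat{\boldsymbol L}_t\|_t\le\frac{FB\,\|z\|_{\Sigma_t^{-1}}}{\sqrt2(1-p)\beta\sqrt p}\ \text{ (narrow)},\qquad\|\hat{\boldsymbol L}_t\|_t\le\frac{\lambda FB^2}{p\beta^2}\|z\|_{\Sigma_t^{-1}}\|z'\|_{\Sigma_t^{-1}}\ \text{ (wide)}.$$
Square these bounds and weight them by $1-p$ and $p$. Since $\mathbb E_t\|z\|_{\Sigma_t^{-1}}^2=n\le\nu$ and $p\le\frac12$, we get $\mathbb E_t\|\hat{\boldsymbol L}_t\|_t^2\le F^2B^4V$.

By (5), the same two bounds are at most $2FB\sqrt{V/\gamma}$ and $3FB^2\nu/\gamma$. After multiplication by $\eta$ they are at most $\frac14\sqrt{\gamma/V}$ and $\frac{3\nu}{8V}$. Both are below $\frac12$. ∎

### A.2 Proof of Lemma 3

If $\nu V>T$, the claim follows from $\mathrm{Reg}\le2FT$. Assume $\nu V\le T$. Let $u^*$ minimize $\sum_tf_t$, and let $\pi^*=(1-\gamma)\delta_{u^*}+\gamma\pi_1$. Its moment matrix $\boldsymbol M^*$ lies in $\mathcal M_\gamma$, and $\mathbb E_{\pi^*}f_t\le f_t(u^*)+2F\gamma$.

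**Curvature pays for exploration.** Both kinds of step have mean $y_t$, so (b) gives
$$\mathbb E_tf_t(x_t)-f_t(y_t)\le\mathbb E_t\|x_t-y_t\|_{H_t}^2\le3p\beta^2\langle H_t,\Sigma_t\rangle.$$
Since $\lambda\le\frac1{2R}$, property (a) gives $\ell_t(u)\le f_t(u)-f_t(y_t)$ for all $u\in\mathcal X$. Moreover $\mathbb E_{\pi_t}\ell_t=\lambda\langle H_t,\Sigma_t\rangle$. Averaging (a) over $u\sim\pi_t$ shows $\langle H_t,\Sigma_t\rangle\le4RF$. Together these facts give
$$\mathbb E_tf_t(x_t)-\mathbb E_{\pi^*}f_t\le\mathbb E_{\pi_t}\ell_t-\mathbb E_{\pi^*}\ell_t+4RF(3p\beta^2-\lambda).$$
Summing over $t$ and using the bias bound of Lemma 2,
$$\mathrm{Reg}\le\mathbb E\sum_t\langle\hat{\boldsymbol L}_t,\boldsymbol M_t-\boldsymbol M^*\rangle+6B^2+2F\gamma T+4RF(3p\beta^2-\lambda)T.\tag{6}$$

**Regret in the lifted domain.** Let $\Phi_t$ be the objective that $\boldsymbol M_t$ minimizes over $\mathcal M_\gamma$. First-order optimality gives $\Phi_t(\boldsymbol M_{t+1})\ge\Phi_t(\boldsymbol M_t)+\frac1\eta D_\Psi(\boldsymbol M_{t+1},\boldsymbol M_t)$. Add $\langle\hat{\boldsymbol L}_t,\boldsymbol M_{t+1}\rangle$ to both sides, telescope, and use $\Phi_{T+1}(\boldsymbol M_{T+1})\le\Phi_{T+1}(\boldsymbol M^*)$. The result is
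$$\sum_t\langle\hat{\boldsymbol L}_t,\boldsymbol M_t-\boldsymbol M^*\rangle\le\frac{\Psi(\boldsymbol M^*)-\Psi(\boldsymbol M_1)}\eta+\sum_t\Big(\langle\hat{\boldsymbol L}_t,\boldsymbol M_t-\boldsymbol M_{t+1}\rangle-\frac{D_\Psi(\boldsymbol M_{t+1},\boldsymbol M_t)}\eta\Big).$$
Since $\boldsymbol M^*\succeq\gamma\boldsymbol M_1$, homogeneity (1) bounds the first term by $\frac\nu\eta\ln\frac1\gamma\le\frac\nu\eta\ln T$.

For the $t$-th summand, put $\boldsymbol Z=\eta\boldsymbol M_t^{1/2}\hat{\boldsymbol L}_t\boldsymbol M_t^{1/2}$. By Lemma 2, its eigenvalues lie in $[-\frac12,\frac12]$. Maximizing over all positive definite choices of $\boldsymbol M_{t+1}$ bounds the summand by
$$\frac1\eta\sup_{\boldsymbol X\succ0}\big\{\langle\boldsymbol Z,\boldsymbol I-\boldsymbol X\rangle-\operatorname{tr}\boldsymbol X+\nu+\ln\det\boldsymbol X\big\}=\frac{\operatorname{tr}\boldsymbol Z-\ln\det(\boldsymbol I+\boldsymbol Z)}\eta\le\eta\|\hat{\boldsymbol L}_t\|_t^2 .$$
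By Lemma 2 again, the expectation in (6) is at most
$$\frac{\nu\ln T}\eta+\eta TF^2B^4V=\Big(8\ln T+\frac18\Big)FB^2\sqrt{\nu VT}.$$
Finally $\gamma T=\sqrt{\nu VT}$, and the claim follows. ∎

## Appendix B. Omitted Details for Section 4

In both lower bounds we draw the loss sequence at random before play begins. A bound on the average regret then holds for some fixed sequence. The learner is extended arbitrarily to feedback values that the original problem cannot produce. Throughout, $K=6\sqrt{\ln T}$.

### B.1 Proof of Lemma 9

We treat the learner's random seed as part of the observed data, so all actions are functions of the data. Let $\mathsf A$ and $\mathsf B$ be the $m\times T$ matrices with columns $a_t$ and $b_t$. Put
$$\Gamma=\mathsf A\mathsf A^\top,\qquad\rho=\sigma^2/\varepsilon^2,\qquad\omega=\tfrac1m\,\mathbb E\operatorname{tr}\big(\Gamma(\Gamma+\rho I)^{-1}\big)\in[0,1].$$

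**First inequality.** Given $G$ and the data, $\theta$ is Gaussian with covariance
$$\Big(I+\varepsilon^2\sum_ta_ta_t^\top/\tau_t\Big)^{-1}\succeq(I+\Gamma/\rho)^{-1}.$$
Its conditional mean $\hat\theta$ therefore satisfies $\mathbb E\|\hat\theta\|^2\le m-\mathbb E\operatorname{tr}(I+\Gamma/\rho)^{-1}=m\omega$. By the Cauchy–Schwarz inequality,
$$N=\mathbb E\sum_t\langle\hat\theta,a_t\rangle\le\sqrt{Tm\omega\cdot A}.$$

**Second inequality.** Let $q$ be the joint density of $(G,\theta,Y_1,\dots,Y_T)$ given the seed. With the data held fixed, $\nabla_G\ln q=S-G$, where $S$ is the sum of the scores of the $T$ Gaussian observations. Given $(G,\theta)$, these scores are martingale differences, and their conditional second moments are the summands of $J$. Hence
$$\mathbb E\|G-S\|^2=m^2+J.$$

Consider the matrix field
$$\Xi(G)=(G\mathsf A-\sqrt m\,\mathsf B)\,\mathsf A^\top(\Gamma+\rho I)^{-1}.$$
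For fixed data it is affine in $G$, and its divergence is $m\operatorname{tr}(\Gamma(\Gamma+\rho I)^{-1})$. The first factor has columns $\sqrt m\,e_t$. The matrix $\mathsf A^\top(\Gamma+\rho I)^{-1}$ has operator norm at most $\sup_{v\ge0}\sqrt v/(v+\rho)=1/(2\sqrt\rho)$. Thus $\mathbb E\|\Xi\|^2\le mQ/(4\rho)$.

Now integrate by parts in $G$. There is no boundary term, because $\tau_t\ge\sigma^2$ bounds the likelihood and the prior is Gaussian. We obtain
$$m^2\omega=\mathbb E\operatorname{div}\Xi=\mathbb E\langle\Xi,G-S\rangle\le\sqrt{\frac{mQ}{4\rho}\,(m^2+J)}.$$
Squaring proves the claim. ∎

### B.2 Proof of Theorem 7

**The market.** Let $m=\lfloor d/4\rfloor$, and arrange $4m$ assets in $2m$ pairs. Any remaining assets are copies of the first, and their weights are merged with its weight. For a portfolio $x$, let $h\in\mathbb R^{2m}$ list the total weights of the pairs. Let $(a,b)\in\mathbb R^m\times\mathbb R^m$ list the differences within pairs. Put $\bar h=\frac1{2m}\mathbf 1$, $e=Wa-b$ and
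$$v=\frac{\|e\|^2}m+\|h-\bar h\|^2.$$
Since $|a_j|\le h_j$ and $h$ is a probability vector,
$$\|a\|^2\le\|h\|^2=\frac1{2m}+\|h-\bar h\|^2.\tag{7}$$

For a small constant $c_0$, set
$$\sigma=\frac1{4K^2},\qquad\varepsilon=\frac{c_0\,m^{5/4}}{K^5\sqrt T}.$$
Because $T\ge d^8$, we have $\varepsilon m\le\sigma^2/8$.

Let $\xi_t\in\mathbb R$, $\xi_t'\in\mathbb R^m$ and $\xi_t''\in\mathbb R^{2m}$ be independent standard Gaussians. Define $\tilde r_t$ through the following affine function on the simplex:
$$\langle\tilde r_t,x\rangle=\frac32+\varepsilon\langle\theta,a\rangle+\sigma\Big(\xi_t+\frac{\langle\xi_t',e\rangle}{\sqrt m}+\langle\xi_t'',h-\bar h\rangle\Big).$$
The actual returns $r_t$ are obtained by clipping each coordinate of $\tilde r_t$ to $[1,2]$. We first analyze the learner under the unclipped feedback $Y_t=\langle\tilde r_t,x_t\rangle$. This is the Gaussian experiment with $\mu_t=\frac32$ and $\tau_t=\sigma^2(1+v_t)$.

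The comparator has $h=\bar h$, $a=\operatorname{sign}(\theta)/(2mK)$ and $b=Wa$. Its unclipped return is
$$Y_t^*=\frac32+\frac{\varepsilon\|\theta\|_1}{2mK}+\sigma\xi_t.$$

**The good event.** Let $\mathcal E$ be the event that all of the following standard normal variables have absolute value at most $K$:

- the entries of $\theta$, $G$ and $W\operatorname{sign}(\theta)$;
- the coordinates of every $\tilde r_t$, standardized conditionally on $(\theta,G)$.

There are at most $T^2$ of them, so $\mathbb P(\mathcal E^c)\le2T^{-16}$.

On $\mathcal E$ the comparator is a valid portfolio, since all its differences are at most $\frac1{2m}$ in absolute value. At a vertex of the simplex, $e$ is a signed column of $W$ or a unit vector. By convexity, on $\mathcal E$ we have $\|e\|\le K$ for every portfolio. Each $\tilde r_{t,i}$ then has conditional variance at most $\sigma^2(2+K^2)$, so
$$|\tilde r_{t,i}-\tfrac32|\le\varepsilon K+\sqrt2\sigma K^2\le\tfrac12.$$
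Thus no clipping occurs on $\mathcal E$.

**Growth in terms of mean and variance.** Extend $\ln$ from $[1,2]$ to a $C^2$ function $\varphi$ on $\mathbb R$ with $-1\le\varphi''\le-\frac14$. Let $Y^0=\frac32+\sigma\xi_t$ and $\alpha=\mathbb E\varphi'(Y^0)$. Since $|\alpha-\frac23|\le\sigma$, we have $\alpha\in[\frac12,1]$. For any $Z$ independent of $Y^0$, Taylor's theorem gives
$$\alpha\mathbb EZ-\tfrac12\mathbb EZ^2\le\mathbb E\varphi(Y^0+Z)-\mathbb E\varphi(Y^0)\le\alpha\mathbb EZ-\tfrac18\mathbb EZ^2.$$
For the comparator, the left side is at least
$$\frac{\alpha\varepsilon\sqrt{2/\pi}}{2K}-\frac{\varepsilon^2}{8K^2}\ge\frac{\alpha\varepsilon}{3K}.$$
For the learner we use the right side. Writing $U=\mathbb E\sum_tv_t$, we get
$$\mathrm{Gap}:=\mathbb E\sum_t\big(\varphi(Y_t^*)-\varphi(Y_t)\big)\ge\alpha\varepsilon\Big(\frac T{3K}-N\Big)+\frac{\sigma^2U}8.\tag{8}$$
By (7) and the definition of $v$, we also have $A\le\frac T{2m}+U$ and $Q\le mU$.

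**Case 1: $U\ge32\varepsilon T/\sigma^2$.** Lemma 9 with $\omega\le1$ gives $N\le\sqrt{mTA}\le T+mU/2$. Since $\varepsilon m\le\sigma^2/8$, inequality (8) yields
$$\mathrm{Gap}\ge-\varepsilon T+\sigma^2U/16\ge\varepsilon T.$$

**Case 2: $U<32\varepsilon T/\sigma^2$.** Then $U\le4T/m$, so $A\le5T/m$ and $N\le T\sqrt{5\omega}$.

We next bound $J$. Since $\nabla_Gv_t=2m^{-3/2}e_ta_t^\top$, the $t$-th summand of $J$ is at most $2\|e_t\|^2\|a_t\|^2/m^3$. On $\mathcal E$, by (7), this is at most
$$\frac2{m^3}\Big(\frac{\|e_t\|^2}{2m}+K^2\|h_t-\bar h\|^2\Big)\le\frac{3K^2v_t}{m^3}.$$
Off $\mathcal E$ it is at most $2(1+\|G\|^2)$. By the Cauchy–Schwarz inequality, this contributes $O(1)$ in total. Hence $J\le3K^2U/m^3+O(1)$, and Lemma 9 gives
$$\omega^2\le C\Big(\frac{\varepsilon^2U}{\sigma^2}+\frac{K^2\varepsilon^2U^2}{\sigma^2m^5}\Big)\le C'\Big(K^8\varepsilon^3T+\frac{K^{14}\varepsilon^4T^2}{m^5}\Big)\le C'\Big(\frac{c_0^3}{K^7}+\frac{c_0^4}{K^6}\Big).$$
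The last step uses $T\ge m^{15/2}$. For $c_0$ small enough, $\sqrt{5\omega}\le\frac1{6K}$. Then (8) gives $\mathrm{Gap}\ge\varepsilon T/(12K)$.

In both cases, $\mathrm{Gap}\ge c\,d^{5/4}\sqrt T/\ln^3T$.

**Returning to the actual market.** Run the learner on the clipped and unclipped markets with the same seed. On $\mathcal E$ the two runs coincide, the comparator is feasible, and $\varphi=\ln$ at all relevant points. There the realized regret is at least the sum inside the expectation in (8). Off $\mathcal E$, the realized regret is at least $-T$.

That sum has second moment $O(dT^2)$. Indeed, $|\varphi(y)|\le C(1+y^2)$ and $|Y_t|\le\max_i|\tilde r_{t,i}|$, while $Y_t^*$ and each $\tilde r_{t,i}$ have bounded fourth moments. By the Cauchy–Schwarz inequality, the average regret is at least $\mathrm{Gap}-O(T^{-6})$. This proves the theorem. ∎

### B.3 Proof of Theorem 8

Let $m=\lfloor d/2\rfloor$, and let $(a,b)$ be the first $2m$ coordinates of $x$. For a small constant $c_0$, set
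$$\sigma=\frac1{12K^2},\qquad\delta=\frac{c_0}{K^4}\min\Big\{1,\Big(\frac{m^2}T\Big)^{1/3},\frac{m^{5/4}}{\sqrt T}\Big\},\qquad\varepsilon=\frac\delta{\sqrt m}.$$
With independent standard normal $\xi_t$, define the convex quadratics
$$\tilde f_t(x)=\sigma\|Wa-b\|^2-\varepsilon\langle\theta,a\rangle-\sigma\xi_t.$$

Let $\mathcal E$ be the event that $\|W\|_{\rm op}\le K$, $\|\theta\|\le K\sqrt m$ and $\max_t|\xi_t|\le K$. We use the standard bound $\mathbb P(\|G\|_{\rm op}>2\sqrt m+s)\le e^{-s^2/2}$ (Davidson and Szarek, 2001). It also applies to $\|\theta\|$, which is distributed as the norm of a column of $G$. This gives $\mathbb P(\mathcal E^c)=O(T^{-8})$.

On $\mathcal E$ we have $|\tilde f_t|\le1$ on the ball, and the comparator $a=\theta/(2K\|\theta\|)$, $b=Wa$ is feasible. The adversary uses $\tilde f_t$ on $\mathcal E$ and zero losses otherwise.

The feedback $-\tilde f_t(x_t)$ is the Gaussian experiment with $\mu_t=-\sigma\|e_t\|^2$ and $\tau_t=\sigma^2$. Here $A\le T$ and $J\le4Q/m$. Since $\mathbb E\|\theta\|\ge\sqrt{2m/\pi}$, Lemma 9 bounds the learner's expected excess loss over the comparator, under $\tilde f_t$, by
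$$\mathrm{Gap}\ge\frac{\delta T}{3K}-\varepsilon N+\sigma Q\ge\frac{\delta T}{3K}-\delta T\sqrt\omega+\sigma Q.$$
If $\sigma Q\ge\delta T$, this is at least $\delta T/(3K)$. Otherwise Lemma 9 gives
$$\omega^2\le\frac{\delta^2Q\,(m^2+4Q/m)}{4\sigma^2m^4}\le\frac{\delta^3T}{4\sigma^3m^2}+\frac{\delta^4T^2}{\sigma^4m^5}\le C\Big(\frac{c_0^3}{K^6}+\frac{c_0^4}{K^8}\Big).$$
For $c_0$ small enough, $\sqrt\omega\le\frac1{6K}$. In both cases, $\mathrm{Gap}\ge\delta T/(6K)$.

The realized excess loss has second moment $O(T^2)$, since $\|W\|_{\rm op}$ and $\|\theta\|/\sqrt m$ have bounded fourth moments. Replacing the losses off $\mathcal E$ therefore changes its mean by $O(T^{-3})$. Substituting the values of $\delta$ and $K$ completes the proof. ∎
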